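\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\iv}[2]{\langle #1,#2\rangle}

\title{Minmax Trend Filtering with Few Intervals:\\
Sharp Risk Bounds for Piecewise Polynomial Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minmax Trend Filtering (MTF) estimates a signal at each point by a minmax of
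corrected local polynomial fits over a family of intervals closed under
intersection. With all intervals, it attains a nearly parametric rate for
piecewise polynomial signals with long pieces. We determine what is lost when only
$m$ intervals per point are kept. Consider Gaussian noise, any fixed degree, and
signals with $k\ge2$ pieces of length at least $N/2$, where $N=n/k$ is large and
jump heights are unrestricted. For $\log N\le m\le\log^2N$, the smallest worst case
mean squared error that a deterministic choice of intervals and tuning can
guarantee is of order
\[
\sigma^2\,\frac kn\,\sqrt m\,\exp\Bigl(\frac{\log N}{\sqrt{2m}}\Bigr).
\]
It then stays at $\sigma^2(k/n)\log N$ at least until $m$ is a small power of $N$.
The lower bound holds for the minmax and maxmin estimators under every such tuning,
and for their midpoint when the tuning parameters are at most $\sigma\sqrt N\log N$.
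In particular, for fixed $k$, these estimators cannot attain the parametric rate up
to logarithms with $O(\log n)$ intervals per point. The dyadic symmetric variant of
MTF was stated to do so. We show that its optimally tuned worst case risk is of
order $\sigma^2\sqrt{k/n}$, and we give a family that attains
$\sigma^2(k/n)\log N$ within the same $O(n\log^2n)$ bound on running time.
\end{abstract}

\noindent\textbf{Keywords:} Minmax Trend Filtering; Total Variation Denoising;
Piecewise Polynomials; Lower Bounds; Interval Families.

\section{Introduction}

\subsection{Nonparametric Regression and Minmax Trend Filtering}

We observe a signal $\theta^*\in\mathbb R^n$ in noise,
\[
y_i=\theta^*_i+\sigma\epsilon_i,\qquad i=1,\dots,n,
\]
where the $\epsilon_i$ are independent standard Gaussian variables.
Chatterjee~\cite{C} discovered that every fitted value of total variation denoising
(TVD) is a minmax of corrected local averages. Replacing the averages by polynomial
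fits led him to Minmax Trend Filtering, which we now recall.

Fix a degree $r\ge0$ and a location $i$. For an interval $I\ni i$, let $F_I$ be the
value at $i$ of the least squares polynomial of degree at most $r$ fitted to $y$ on
$I$. For intervals $I\subseteq J$, put $C_{I,J}=(s_1+s_2)/2$. Here $s_1=1$ if the
left endpoints of $I$ and $J$ differ, $s_1=0$ if both equal $1$, and $s_1=-1$
otherwise. The number $s_2$ is defined in the same way from the right endpoints,
with $n$ in place of $1$. These are the constants of~\cite{C}, written as a signed
boundary count as in~\cite{CG}.

\begin{definition}
A \emph{scheme of size at most $m$} assigns to each $i$ a number $\lambda_i\ge0$
and a nonempty family $\cI_i$ of at most $m$ intervals containing $i$, closed under
intersection. These choices do not depend on $y$. The maxmin and minmax estimators
are
\[
L_i=\max_{J\in\cI_i}\ \min_{I\in\cI_i:\,I\subseteq J}
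\Bigl[F_I+\frac{2\lambda_iC_{I,J}}{|I|}\Bigr],\qquad
U_i=\min_{J\in\cI_i}\ \max_{I\in\cI_i:\,I\subseteq J}
\Bigl[F_I-\frac{2\lambda_iC_{I,J}}{|I|}\Bigr].
\]
A \emph{selection} is any estimator with $L_i\le\hat\theta_i\le U_i$ for all $i$.
\end{definition}

Closure under intersection gives $L_i\le U_i$; see~\cite[Section~3]{C}. With a
common $\lambda$, the selections are the MTF estimators of~\cite[Section~4]{C}. The
risk bounds there hold for every selection, and the default is the midpoint
$(L+U)/2$. The \emph{full} family consists of all intervals containing $i$. For
computation,~\cite{C} uses the \emph{dyadic symmetric} variant (DSMTF), whose family
consists of $\{i\}$ and the intervals $[i-2^j:i+2^j]\cap[n]$, $j\ge0$.

Write $N=n/k$. Let $\Theta_k$ be the set of signals for which $[n]$ splits into $k$
intervals of length at least $N/2$, on each of which the signal is a polynomial of
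degree at most $r$. Define
\[
\cR(\hat\theta)=\sup_{\theta^*\in\Theta_k}\frac1n\E\|\hat\theta-\theta^*\|^2 .
\]
The fast rate theorem of~\cite[Section~7]{C} says that on $\Theta_k$, full MTF with
$\lambda\asymp\sigma\sqrt{N\log n}$ has, with high probability, mean squared error
at most a constant times
\begin{equation}\label{eq:fast}
\sigma^2\,\frac kn\,\log n\,\log\frac nk .
\end{equation}
That section also states, without proof, that its results extend to DSMTF. In this
article we ask how small the families can be if the fast rate is to survive.

\subsection{Main result for general interval families}

\begin{theorem}[Risk of MTF with $m$ intervals]\label{thm:main}
Fix $r\ge0$. There are constants $c,C>0$, depending only on $r$, such that the
following holds whenever $k\ge2$ and $N\ge C$.
\begin{enumerate}
\item[(a)] Take any scheme of size at most $m$. Let $\hat\theta$ be $U$, $L$ or
$(L+U)/2$. In the last case assume $\max_i\lambda_i\le\sigma\sqrt N\log N$. Then
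\[
\cR(\hat\theta)\ \ge\ c\,\sigma^2\frac kn\times
\begin{cases}
\sqrt m\;N^{1/(\sqrt{2m}+C)}&\text{if }m\le\log^2N,\\
\log N&\text{if }m\le N^c.
\end{cases}
\]
\item[(b)] For each $m\ge5$ there is a scheme of size at most $m$, with
$\lambda_i=\sigma\sqrt N$, for which every selection satisfies
\[
\cR(\hat\theta)\ \le\ C\,\sigma^2\frac kn\,\sqrt m\;N^{1/(\sqrt{2m}-3)} .
\]
\end{enumerate}
\end{theorem}

The two exponents differ by $O(1/m)$, so the bounds agree up to constants once
$m\ge\log N$. Let $\cR_m$ be the best guarantee available with $m$ intervals: the
infimum, over schemes of size at most $m$, of the supremum of $\cR(\hat\theta)$ over
selections.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main},
\[
\cR_m\ \asymp\ \sigma^2\frac kn\times
\begin{cases}
\sqrt m\,\exp\bigl(\log N/\sqrt{2m}\bigr)&\text{if }\log N\le m\le\log^2N,\\
\log N&\text{if }\log^2N\le m\le N^c.
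\end{cases}
\]
Let $n\to\infty$ with $2\le k\le n^{1-\varepsilon}$, for a fixed $\varepsilon>0$.
The least $m$ for which $\cR_m$ is at most a given positive constant
times~\eqref{eq:fast} is
\[
\Bigl(\frac12+o(1)\Bigr)\Bigl(\frac{\log N}{\log\log N}\Bigr)^2 .
\]
\end{corollary}

\begin{proof}
The first display follows from the theorem and the monotonicity of $\cR_m$ in $m$.
For $m\sim\gamma(\log N/\log\log N)^2$ it gives
$\cR_m=\sigma^2(k/n)(\log N)^{1+1/\sqrt{2\gamma}+o(1)}$. The exponent crosses $2$ at
$\gamma=1/2$, and $\log n\asymp\log N$.
\end{proof}

We comment on the content and scope of these results.
\begin{itemize}
\item For fixed $k$, every scheme of size $O(\log n)$ loses a factor
$\exp(\Omega(\sqrt{\log n}))$. This exceeds every power of $\log n$.
\item Order $\log^2N$ intervals are necessary and sufficient for the rate
$\sigma^2(k/n)\log N$. This rate, in expectation, is better than~\eqref{eq:fast} by
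a factor $\log n$. No scheme of size at most $N^c$ improves the guarantee further.
\item The lower bound uses only piecewise constant signals, whatever the degree. The
families and tuning parameters may depend on $n,k,\sigma$ and the location.
\item Some restriction on the selection is unavoidable in a lower bound. If
$\cI_i=\{\{i\}\}$, then at interior points $[L_i,U_i]=[y_i-2\lambda,y_i+2\lambda]$,
which is almost no constraint for large $\lambda$.
\end{itemize}

\subsection{Main result for the dyadic symmetric variant}

DSMTF does much worse than the best scheme of its size. Here the choice of selection
plays no role.

\begin{theorem}[DSMTF does not attain the fast rate]\label{thm:dyadic}
Fix $r\ge0$. For each $\lambda\ge0$, let $\hat\theta^{(\lambda)}$ be any DSMTF
selection. The following holds with constants depending only on $r$.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $N\ge C$, then
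$\inf_{\lambda\ge0}\cR(\hat\theta^{(\lambda)})\asymp\sigma^2\sqrt{k/n}$.
\item[(b)] Let $n\ge C$ and $\theta^*_j=\sigma\mathbf 1\{j>n/2\}$. For all
$0\le\lambda\le c\sigma n$,
\[
\frac1n\E\|\hat\theta^{(\lambda)}-\theta^*\|^2\ge c\sigma^2n^{-2/3}.
\]
If also $\lambda\ge\sigma n^{1/3}$, then
$n^{-1}\|\hat\theta^{(\lambda)}-\theta^*\|^2\ge c\sigma\lambda/n$ with probability
at least $1-C\sigma/\lambda$.
\end{enumerate}
\end{theorem}

With the tuning prescribed for~\eqref{eq:fast}, part (b) gives a mean squared error
of order at least $\sigma^2\sqrt{\log n/n}$ on a single step, with probability
tending to one. The stated extension of the fast rate to DSMTF is therefore false
for every degree. The theorem for full MTF and the pointwise bounds of~\cite{C} are
not affected.

\subsection{Notation}

We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. Given a location $i$ and integers
$a,b\ge1$, put
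\[
\iv ab=[i-a+1:i+b-1].
\]
If $J=\iv{a_J}{b_J}$, we call $a_J$ and $b_J$ its left and right \emph{arms}. Thus
$|J|=a_J+b_J-1$, and intersecting two intervals takes the minimum of each arm. Two
intervals \emph{share an endpoint} if they have the same left arm or the same right
arm. Norms are Euclidean. The constants $c,C>0$ and those implicit in $\asymp$ depend
only on $r$, and may differ between occurrences.

\subsection{Outline}

Section~\ref{sec:sketch} explains the lower bound informally.
Section~\ref{sec:family} constructs the optimal families, and
Section~\ref{sec:discuss} discusses earlier work and open questions.
Appendix~\ref{app:facts} collects facts about local polynomial fits.
Appendices~\ref{app:lower}--\ref{app:dyadic} prove the theorems.

\section{Why the number of intervals is a square}\label{sec:sketch}

We sketch the lower bound for $U$, with $\sigma=1$ and $\lambda\approx\sqrt N$. Place
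a large jump at distance $d$ to the right of $i$. For a suitable sign of the jump,
the outer interval $J$ cannot cross it.
\begin{enumerate}
\item \textbf{The outer interval must be lopsided.}
The choice $I=J$ carries the correction $2\lambda/|J|$. To keep the error near
$d^{-1/2}$, the left arm of $J$ must be at least about $\sqrt{Nd}$, although its
right arm is at most $d$. DSMTF has no such intervals.
\item \textbf{The short arms must be closely spaced.}
An inner interval that shares one endpoint with $J$ receives no correction. If $J$
has right arm $b$, such intervals contribute noise of size $b^{-1/2}$. Summing over
$d$, a gap between consecutive available arms $b<b'$ costs about $b'/b$. With $s$
arms between $1$ and $N$, the cost per jump is at least about $sN^{1/s}$.
\item \textbf{Intersections multiply.}
Jumps on the left require the mirror images of these intervals. Intersecting the two
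kinds produces $\iv ab$ for all available arms with $b\le\sqrt{Na}$ and
$a\le\sqrt{Nb}$. In the coordinates $(\log_Na,\log_Nb)$, this region has area $1/2$.
Hence $m$ is at least about $s^2/2$.
\end{enumerate}
The proof has to establish this picture for an arbitrary family. It must also exclude
small values of $\lambda$, and cancellation between $L$ and $U$ in the midpoint.

\section{An Optimal Family of Intervals}\label{sec:family}

\begin{definition}\label{def:family}
Let $N\ge8$ and let $s\ge1$ be an integer. Put $\rho=(N/8)^{1/s}$ and
$x_p=\lceil\rho^p\rceil$. Define
\[
\cI_i^{(s)}=\bigl\{\iv{x_p}{x_q}\cap[n]:\ 0\le p,q\le s,\ \ 2p\le q+s+1,\ \
2q\le p+s+1\bigr\}.
\]
\end{definition}

The set of pairs $(p,q)$ is closed under coordinatewise minima, so the family is
closed under intersection. Each of the last two constraints excludes
$\lfloor s^2/4\rfloor$ pairs, and no pair violates both. Therefore
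\[
|\cI_i^{(s)}|\le(s+1)^2-2\lfloor s^2/4\rfloor\le(s+2)^2/2 .
\]

\begin{theorem}\label{thm:upper}
Let $N\ge8$. If a scheme has $\cI_i\supseteq\cI_i^{(s)}$ and
$\lambda_i=\sigma\sqrt N$ for all $i$, then every selection satisfies
$\cR(\hat\theta)\le C\sigma^2(k/n)\,sN^{1/s}$.
\end{theorem}

Taking $s=\lfloor\sqrt{2m}\rfloor-2$ proves Theorem~\ref{thm:main}(b). Taking
$s=\lceil\log N\rceil$ gives the rate $\sigma^2(k/n)\log N$, for this family and also
for full MTF.

The estimators based on $\cI_i^{(s)}$ can be computed in $O(ns^2)$ arithmetic
operations. Each fit takes constant time from prefix sums, as
in~\cite[Section~8]{C}. At a given location, arrange the intervals in an array
indexed by their distinct left and right endpoints. The correction for $I$ depends on
$J$ only through which endpoints they share. The inner maximum for $J$ is thus the
largest of four numbers: its own term, a running maximum along its row, one along its
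column, and a two dimensional running maximum. All of these take $O(s^2)$ operations
in total, and the same holds for the minima. For $s=\lceil\log N\rceil$ the cost is
$O(n\log^2n)$.

\section{Discussion}\label{sec:discuss}

\subsection{Relation to Previous Work}

The closest work is~\cite{C}, from which we take the estimator, its well posedness,
and the method of bounding the error by fixing one outer interval.
Proposition~\ref{prop:pointwise} below is a version in expectation, without
logarithms, of the pointwise bound there in the case of zero bias. For TVD, a bound
of that form first appeared in~\cite{ZC}. Ghoshal, Goswami and Chatterjee~\cite{GGC}
remove the logarithms for TVD at a fixed point of a flat region and find the limit
law. The formula has been extended to quantile loss~\cite{GC} and to
graphs~\cite{CG}. These three papers work with complete families of sets. We know of
no earlier lower bound for MTF over restricted families.

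Fast rates for trend filtering under a minimum length condition are proved
in~\cite{GLCS,OvdG}. The paper~\cite{GLCS} also shows that constrained TVD needs a
logarithmic factor at a single jump. Those results concern solutions of convex
programs and do not cover the schemes studied here.

Our lower bound is a statement about MTF, and does not apply to all estimators built
from few windows. The rules of~\cite{LMS,GN} compare nested windows with tolerances
of about $\sigma\sqrt{\log n/|I|}$, and for them dyadic bandwidths suffice. MTF
inherits from TVD the correction $2\lambda/|I|$, which is far larger on short
intervals. This is why thinning the family behaves so differently.

\subsection{Further Aspects and Open Directions}

\begin{itemize}
\item We have not proved Theorem~\ref{thm:main}(a) for the midpoint with tuning
parameters above $\sigma\sqrt N\log N$, or for families larger than $N^c$. The tuning
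recommended in~\cite{C} is covered when $k\le n^{1-\varepsilon}$ and $n$ is large.
\item The general lower bound uses large jumps, as $\Theta_k$ allows.
Theorem~\ref{thm:dyadic}(b) shows that DSMTF already fails at a jump of height
$\sigma$. The optimal family size for bounded signals remains open.
\item Data dependent families and tuning parameters are outside our results.
\end{itemize}

\appendix

\section{Facts about Local Polynomial Fits}\label{app:facts}

By scaling, we take $\sigma=1$ in all proofs. Fix $i$. For $I\ni i$ write
$F_I=w_I^\top y$, where $w_I$ is supported on $I$, and put
\[
Z_I=w_I^\top\epsilon,\qquad T_I(d)=\sum_{j\ge i+d}w_I(j).
\]

\begin{lemma}\label{lem:weights}
There is $\delta\in(0,1/2]$, depending only on $r$, such that for all $I\ni i$ and
$j,j'\in I$:
\begin{enumerate}
\item[(a)] the entries of $w_I$ sum to $1$, $\|w_I\|^2=w_I(i)\ge1/|I|$,
$|w_I(j)|\le C/|I|$, and $|w_I(j)-w_I(j')|\le C|j-j'|/|I|^2$;
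\item[(b)] $w_I(j)\ge1/(2|I|)$ if $|j-i|\le\delta|I|$;
\item[(c)] $(-1)^rw_I(j)>0$ if $|I|\ge1/\delta$ and $i,j$ lie within $\delta|I|$ of
opposite ends of $I$;
\item[(d)] on $[1-a_I:b_I]$, the function $T_I$ is a polynomial of degree at most
$r+1$, and $T_I(1-a_I)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I$, the vector $w_I$ is a row of an orthogonal projection that fixes constants.
With Cauchy--Schwarz, this gives the first two claims of (a). The row is itself a
polynomial of degree at most $r$, which gives (d).

Let $\ell=|I|>r$ and map $I$ increasingly onto the grid $\{1/\ell,\dots,1\}$, with
$j\mapsto u_j$. Let $\phi$ be the vector of orthonormal Legendre polynomials on
$[0,1]$ of degrees $0,\dots,r$. Then
$w_I(j)=\ell^{-1}\phi(u_i)^\top G_\ell^{-1}\phi(u_j)$, where
$G_\ell=\ell^{-1}\sum_j\phi(u_j)\phi(u_j)^\top$ is invertible and tends to the
identity. This proves the rest of (a); the cases $\ell\le r$ are absorbed into $C$.
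Part (b) follows from (a). Part (c) follows by continuity from
$\phi(0)^\top\phi(1)=\sum_{p=0}^r(-1)^p(2p+1)=(-1)^r(r+1)$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $\ell>0$ put $W(\ell)=\max_{I\ni i}|Z_I|\min\{|I|,\ell\}/\sqrt\ell$. For all
$\ell,\lambda>0$,
\[
\E W(\ell)^2\le C,\qquad
\E\max_{I\ni i}\bigl(|Z_I|-\lambda/|I|\bigr)_+^2\le C/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Summation by parts and Lemma~\ref{lem:weights}(a) give
\begin{equation}\label{eq:abel}
|Z_I|\le\frac C{|I|}\max_{I'\subseteq I}\Bigl|\sum_{j\in I'}\epsilon_j\Bigr|,
\end{equation}
where $I'$ ranges over intervals. For $t=1,2,4,\dots$, let $V_t$ be the maximum of
$|I||Z_I|$ over $I\ni i$ with $|I|\le t$. By~\eqref{eq:abel} and Doob's inequality,
$\E V_t^2\le Ct$ and $\E V_t^6\le Ct^3$. Group the intervals by $t/2<|I|\le t$, and
use $(V_t-\lambda)_+^2\le\min\{V_t^2,V_t^6/\lambda^4\}$. The two expectations are at
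most $C\sum_t\min\{t/\ell,\ell/t\}$ and $C\sum_t\min\{1/t,t/\lambda^4\}$
respectively. These geometric sums give the claims.
\end{proof}

We use the standard Gaussian shift inequality: if $G=-G$, then
\begin{equation}\label{eq:shift}
\PP(\epsilon\in G+v)=e^{-\|v\|^2/2}\,
\E\bigl[\cosh(v^\top\epsilon)\mathbf 1\{\epsilon\in G\}\bigr]
\ge e^{-\|v\|^2/2}\,\PP(\epsilon\in G).
\end{equation}
It lets us make all fits at two prescribed scales positive at once. Put
$\Gamma=2/\delta$. Given \emph{scales} $\ell_1,\ell_2\ge1$, call an interval $I\ni i$
\emph{marked} if $\ell_p\le|I|\le2\Gamma^3\ell_p$ for $p=1$ or $p=2$. When we name
only one scale, we mean $\ell_1=\ell_2$.

\begin{lemma}\label{lem:events}
There are constants $M\ge1$ and $\eta,c>0$, depending only on $r$, with $M\eta\le1$
and $4\Gamma^3\eta^2\le1$, for which the following holds. Let $\lambda\ge0$,
$h=\eta^2\lambda^2$ and $1\le\ell_1,\ell_2\le x$. Consider these events, in which $I$
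ranges over intervals containing $i$:
\begin{itemize}
\item[$E_1$:] $Z_I+2\lambda/|I|\ge3M/\sqrt x$ whenever $|I|\le\min\{h,\sqrt{hx}\}$;
\item[$E_2$:] $Z_I\ge3M/\sqrt x$ whenever $I$ is marked, and $Z_I\ge-M/\sqrt x$
whenever $|I|\ge x$;
\item[$E_3$:] $Z_I-2\lambda/|I|\ge3M/\sqrt x$ whenever $I$ is marked and $|I|\ge h/2$.
\end{itemize}
Then $\PP(E_1\cap E_2)\ge c$ and $\PP(E_1\cap E_3)\ge c$.
\end{lemma}

\begin{proof}
For $t>0$, let $\nu_t$ be the indicator of $\{j\in[n]:|j-i|\le t\}$ divided by
$\lfloor t\rfloor+1$. Then $\|\nu_t\|^2\le2/t$. By Lemma~\ref{lem:weights}(a),(b),
\begin{equation}\label{eq:bump}
|w_I^\top\nu_t|\le\frac C{\max\{|I|,t\}},\qquad
w_I^\top\nu_t\ge\frac1{2|I|}\ \text{ if }|I|\ge t/\delta,\qquad
w_I^\top\nu_t>0\ \text{ if }|I|\le t.
\end{equation}
For the middle bound, note that one arm of $I$ is at least $\lfloor t\rfloor+1$. For
the last, $\nu_t$ is constant on $I$.

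Let $G$ be the symmetric set on which $W(\ell_1),W(\ell_2),W(x),W(h)\le M$, omitting
$W(h)$ if $\lambda=0$. Lemma~\ref{lem:noise} lets us fix $M$, independently of
$\eta$, so that $\PP(\epsilon\in G)\ge1/2$. Assume $\ell_1\le\ell_2$ and set
\[
v=\alpha_1\sqrt{\ell_1}\,\nu_{\delta\ell_1}+\alpha_2\sqrt{\ell_2}\,\nu_{\delta\ell_2}.
\]
The $p$th summand adds at least $\alpha_p\sqrt{\ell_p}/(2|I|)$ to $Z_I$ if
$|I|\ge\ell_p$. Otherwise it subtracts at most $C\alpha_p/\sqrt{\ell_p}$. Take
$\alpha_2=16\Gamma^3M$ and $\alpha_1=4\Gamma^3(4M+C\alpha_2)$. Then $\|v\|\le C$ and
$E_2$ holds on $G+v$. On the same set, every $I$ with $|I|\le h$ satisfies
\begin{equation}\label{eq:short}
Z_I\ge-\frac{M\sqrt h}{|I|}-\frac{C(\alpha_1+\alpha_2)}{\sqrt{|I|}}
\ge-\frac{C\eta\lambda}{|I|}\ge-\frac{\lambda}{2|I|},
\end{equation}
once $\eta$ is small enough. If $|I|\le\sqrt{hx}$ and $\eta\le1/(6M)$, then
$\lambda/(2|I|)\ge3M/\sqrt x$. So $E_1$ holds on $G+v$, and~\eqref{eq:shift} proves
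the first claim. If $\lambda=0$, the second claim follows too.

For $\lambda>0$, put $t_j=\delta^jh/2$ and $v'=(4\lambda/q)\sum_{j=1}^q\nu_{t_j}$.
By~\eqref{eq:bump}, $w_I^\top v'\ge2\lambda/|I|$ when $|I|\ge h/2$. For any $I$, at
most one $j$ has $t_j<|I|<t_j/\delta$, and all other summands contribute positively.
A sufficiently large constant $q$ therefore ensures $w_I^\top v'\ge-\lambda/|I|$ for
all $I$. In view of~\eqref{eq:short}, both $E_1$ and $E_3$ hold on $G+v+v'$. Since
$\|v'\|\le4\lambda\sqrt{2/t_q}\le C$, we conclude by~\eqref{eq:shift}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}

Since $L(y)=-U(-y)$, we only need to treat $U$ and the midpoint. We may assume that
$\cR(\hat\theta)<\infty$. As $N$ is large, $m\le N^c$ in both cases of the theorem.
Put
\[
R=4N\cR(\hat\theta),\qquad Q=\lceil C_0(1+R)m^5\log N\rceil,\qquad
\kappa=1+R/\sqrt m,\qquad \tau=\log(C_1\kappa),
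\]
where $C_0$ and $C_1\ge e$ are sufficiently large constants. We will prove
\begin{align}
\log N&\le C(R+\log Q),\label{eq:goal1}\\
\log N&\le\sqrt{2m}\,\tau+C(\log Q+\sqrt m).\label{eq:goal2}
\end{align}

These two inequalities imply the theorem. The first gives
$\log N\le C(1+R+\log m+\log\log N)$. Hence $R\ge c\log N$ when $N$ is large and
$m\le N^c$ with $c$ small. Next, $\log Q\le\tau+C\sqrt m+\log\log N$,
so~\eqref{eq:goal2} gives
\[
\log N\le(\sqrt{2m}+C)\tau+C\sqrt m+C\log\log N .
\]
This implies $\log N\le C\sqrt m\,\tau$, and thus $\log\log N\le\tau+C\sqrt m$.
Substituting back, we get $\log N\le(\sqrt{2m}+C)(\tau+C)$. It follows that
\[
\sqrt m+R\ge c\sqrt m\,N^{1/(\sqrt{2m}+C)} .
\]
If $m\le\log^2N$, then $\sqrt m\le CR$, and the theorem follows.

Both~\eqref{eq:goal1} and~\eqref{eq:goal2} are trivial if $N\le Q^{30}$. From now on
assume $N>Q^{30}$.

\subsection{Reduction to one location}

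Let $D_0=\lfloor N/10\rfloor$ and $n_p=\lfloor pN\rfloor$. For integers $|z|\le2D_0$
and signs $\xi\in\{\pm1\}^{k-1}$, consider the signals
\[
\theta^*_j=\sum_{p=1}^{k-1}\xi_pH_p\mathbf 1\{j>n_p+z\},
\]
which belong to $\Theta_k$. The \emph{bias} $w_I^\top\theta^*-\theta^*_i$ of an
interval $I$ at a location $i$ is a linear form in $(H_p)$. There are finitely many
such forms. Choose positive $H_p$ off the zero sets of all the nonzero forms. Then
scale them up until every nonzero bias exceeds $10(n+\max_j\lambda_j)$ in absolute
value.

Suppose $|i-n_p|\le D_0$ and $1\le d\le D_0$. Let $\cE_i^+(d)$ be the squared error
risk at $i$, averaged over $\xi$, when $n_p+z=i+d-1$. Define $\cE_i^-(d)$ in the same
way with $n_p+z=i-d$. There are $(k-1)(2D_0+1)$ such locations and $4D_0+1$ values of
$z$. By averaging, some such $i$ satisfies
\begin{equation}\label{eq:budget}
\sum_{d=1}^{D_0}\bigl(\cE_i^+(d)+\cE_i^-(d)\bigr)\le\frac{2n}{k-1}\cR(\hat\theta)\le R .
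\end{equation}
Fix this $i$ and its index $p$, and drop the subscript $i$. Subtract $\theta_i^*$ from
all observations, so that $L,U,\hat\theta$ now denote errors at $i$. Put
\[
\cS=\cI_i,\qquad \lambda=\lambda_i,\qquad h=\eta^2\lambda^2,\qquad
\mu=\eta\min\{\lambda,\sqrt N\}.
\]
Let $U(J)$ be the inner maximum for $J$, so that $U=\min_{J\in\cS}U(J)$. Using the
smallest member of $\cS$ as the outer interval shows that
\begin{equation}\label{eq:band}
U-L\le4\lambda .
\end{equation}

We state everything for jumps on the right, which are those defining $\cE^+(d)$. Each
statement has a mirror image with the same proof.

Say that $I$ \emph{crosses} if $b_I>d$, and that $I$ is \emph{local} if $|I|\le N/2$.
A local interval contains neither $1$ nor $n$, and straddles no jump other than the
$p$th. Its bias is therefore $\xi_pH_pT_I(d)$, which vanishes if it does not cross.
Also, for local $I$, the constant $C_{I,J}$ is $1$ minus the number of endpoints
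shared with $J$.

Call $d$ \emph{regular} if $T_I(d)\ne0$ for every crossing $I\in\cS$. By
Lemma~\ref{lem:weights}(d), all but at most $(r+1)m$ values are regular. If some
member of $\cS$ crosses, let $I_d\in\cS$ be the intersection of all crossing members.
It also crosses. For regular $d$ its bias is nonzero and odd in $\xi$, so it is
positive for half of the sign vectors.

Finally, let $E_0$ be the event that $|Z_I|\le C\sqrt{m/|I|}$ for all $I\in\cS$. By
Chebyshev's inequality, we can choose $C$ so that $\PP(E_0^c)$ is at most half the
probability bound in Lemma~\ref{lem:events}. On $E_0$ we have $|Z_I|\le n$ for
$I\in\cS$. Thus, on $E_0$,
\begin{equation}\label{eq:huge}
F_I\pm\frac{2\lambda C_{I,J}}{|I|}\ \
\begin{cases}
\ge8\lambda+9n&\text{if $I$ has positive bias},\\
<0&\text{if $I$ has negative bias}.
\end{cases}
\end{equation}

\subsection{The cost of a missing interval}

Given $1\le\ell_1,\ell_2\le x$, consider three conditions on $J\in\cS$:
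\begin{enumerate}
\item[(B1)] $|J|\le\mu\min\{\mu,\sqrt x\}$;
\item[(B2)] $J$ contains a marked $I\in\cS$ that shares an endpoint with $J$;
\item[(B3)] $J$ contains a marked $I\in\cS$ with $|I|\ge h/2$.
\end{enumerate}

\begin{lemma}\label{lem:cost}
Let $D\le D_0$ be a positive integer and $\cS_D=\{J\in\cS:b_J<D\}$.
\begin{enumerate}
\item[(a)] Suppose that every member of $\cS_D$ satisfies (B1) or (B2), or that every
member satisfies (B1) or (B3). Then $D\le Q(x+\mu\sqrt x)$.
\item[(b)] Suppose that every member of $\cS_D$ satisfies (B1) or (B2), that
$x\le\mu^2$, and that $\cS$ contains $K=\iv aD$ with $x\le a\le D/\Gamma$. Then
\[
\sum_{D/2\le d<D}\cE^+(d)\ge cD/x,
\]
where $c$ does not depend on $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we may assume $D>Qx$. In both parts, marked intervals and intervals satisfying
(B1) are then local. Let $E$ be $E_0\cap E_1\cap E_2$ or $E_0\cap E_1\cap E_3$,
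according to whether (B2) or (B3) is in use. Then $\PP(E)\ge c$. For $d<D$, on $E$,
\begin{equation}\label{eq:noncross}
U(J)\ge3M/\sqrt x\quad\text{for every $J\in\cS$ that does not cross.}
\end{equation}
Indeed, under (B1) take $I=J$, so that $C_{I,J}=-1$. Under (B2) the marked interval
has $C_{I,J}\le0$, and under (B3) it has $C_{I,J}\le1$. In each case $I$ has zero
bias.

\emph{Part (b).} Let $(1-1/\Gamma)D\le d<D$ and $\xi_p=(-1)^r$. A crossing
$I\subseteq K$ has $|I|\ge D/2\ge1/\delta$. The point $i$ is within
$D/\Gamma\le\delta|I|$ of its left end, and all its points $j\ge i+d$ are within that
distance of its right end. By Lemma~\ref{lem:weights}(c), it has positive bias. Every
crossing $J$ contains such an interval, namely $J\cap K$. Hence~\eqref{eq:huge}
and~\eqref{eq:noncross} give $U\ge3M/\sqrt x$ on $E$.

To bound $L$, use $K$ as the outer interval. The terms with crossing $I$ are positive
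by~\eqref{eq:huge}. A noncrossing $I$ with $|I|\ge x$ has $C_{I,K}\ge0$, so its term
is at least $-M/\sqrt x$ by $E_2$. A noncrossing $I$ with $|I|<x\le a$ has
$C_{I,K}=1$. Its term is positive by $E_1$, since $x\le h$. Thus $L\ge-M/\sqrt x$,
and both estimators are at least $M/\sqrt x$ on $E$. There are at least $D/(2\Gamma)$
such values of $d$, which proves (b).

\emph{Part (a).} Since $D>Q$, at least $D/2$ values $d<D$ are regular. For each of
them, and at least half of the sign vectors, every crossing $J$ contains an interval
of positive bias, namely $I_d$. Then $U\ge1/\sqrt x$ on $E$. If $\hat\theta=U$, this
gives $R\ge cD/x$, which suffices.

Now let $\hat\theta$ be the midpoint, so that $\lambda\le\eta^{-1}\mu\log N$. Fix $d$
and $\xi$ as above. The value $U$ is the term of some interval $I$, and $L$ is the
term of some interval $I'$. On $E$, the bias of $I$ is not negative,
by~\eqref{eq:huge}. If it is positive, then $\hat\theta\ge U-2\lambda\ge1$
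by~\eqref{eq:band}. If it is zero, then $1/\sqrt x\le C\sqrt{m/|I|}+2\lambda/|I|$,
and so
\[
|I|\le\ell^*:=C(mx+\lambda\sqrt x).
\]
There are five possible values of each $C_{I,J}$. In the last case, $\hat\theta$
therefore equals one of a fixed list of at most $25m^2$ Gaussian variables, each of
the form $\frac12(w_I+w_{I'})^\top\epsilon+\text{constant}$ with $|I|\le\ell^*$.

Each of these has variance at least $c/\ell^*$. To see this, put
$\ell=\min\{|I|,|I'|\}$. By Lemma~\ref{lem:weights}(b), both weight vectors are
nonnegative within distance $\delta\ell$ of $i$, and one of them has at least
$\delta\ell$ entries there that are at least $1/(2\ell)$. A union bound now shows that,
for a small $c'>0$, the probability that some variable on the list has absolute value
below $c'/(m^2\sqrt{\ell^*})$ is at most $\PP(E)/2$. Hence
$\cE^+(d)\ge c/(m^4\ell^*)$. Summing over regular $d$ gives
$D\le CRm^4\ell^*\le Q(x+\mu\sqrt x)$.
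\end{proof}

\subsection{The tuning parameter cannot be small}

\begin{lemma}\label{lem:lambda}
We have $\mu^2\ge N/Q^7$.
\end{lemma}

\begin{proof}
This is clear if $\lambda>\sqrt N$. Otherwise $\mu^2=h$. Put $g=\lfloor h\rfloor+1$.
It suffices to prove $Q^6g>D_0$, for then $g\ge2$ and $h\ge g/2\ge N/Q^7$.

Suppose that $Q^6g\le D_0$. For an integer $x\in[g,Q^4g]$ we have
$Q(x+\mu\sqrt x)<Q^2x\le D_0$. So the hypothesis of Lemma~\ref{lem:cost}(a) must fail
for $D=Q^2x$, and so must its mirror image. We contradict this in each of three cases.

Call $J\in\cS$ \emph{big} if $|J|>h$. All other intervals satisfy (B1) when $x\ge g$.
Let
\[
\alpha=\min\{a_J:J\text{ big},\ a_J\ge b_J\},\qquad
\beta=\min\{b_J:J\text{ big},\ b_J\ge a_J\},
\]
with $\min\emptyset=\infty$. By symmetry assume $\beta\le\alpha$. If $\beta$ is finite
and is used as a scale, then every big $J$ with $b_J\ge a_J$ satisfies (B3). Indeed,
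its intersection with an interval attaining $\beta$ has length in $[\beta,2\beta]$,
and $\beta>h/2$. The mirror statement holds for $\alpha$.

\emph{Case 1: $\alpha\le Q^4g$.} Use the scales $\alpha,\beta$ and $x=Q^4g$. Every
member of $\cS$ satisfies (B1) or (B3), a contradiction.

\emph{Case 2: $\beta\le Q^2g$ and $\alpha>Q^4g$.} Use the scale $\beta$ and $x=Q^2g$.
A big $J$ with $a_J<Q^4g$ has $b_J>a_J$, so it satisfies (B3). This contradicts the
mirror image of Lemma~\ref{lem:cost}(a).

\emph{Case 3: $\beta>Q^2g$.} Take $x=g$ and $D=Q^2g$. Every big interval has an arm
exceeding $D$. Since the hypothesis of Lemma~\ref{lem:cost}(a) fails on both sides,
some big interval has left arm below $D$, and some big interval has right arm below
$D$. Let $a$ and $b$ be the largest such left and right arms. These facts are
symmetric, so we may assume $a\ge b$. Let $K$ be big with $a_K=a$.

For any big $J$ with $b_J<D$, we have $J\cap K=\iv a{b_J}$. Both its arms are below
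$D$, so it is not big, and hence $a\le h\le x$. Its length is in $[a,2a]$, and it
shares its right endpoint with $J$. With the scale $a$, every such $J$ satisfies (B2).
This is again a contradiction.
\end{proof}

\subsection{Lopsided intervals at all scales}

Put $X=\mu^2/Q^6$ and $\psi(t)=\mu\sqrt t/Q^2$. Then $N/Q^{13}\le X\le D_0$, and
$\psi(t)\ge Qt$ for $t\le X$. Define the sets of short arms
\begin{align*}
\cA&=\{a\le X:\ \iv ab\in\cS\text{ for some }b\ge\psi(a)\},\\
\cB&=\{b\le X:\ \iv ab\in\cS\text{ for some }a\ge\psi(b)\}.
\end{align*}
Closure under intersection gives
\begin{equation}\label{eq:product}
a\in\cA,\quad b\in\cB,\quad b\le\psi(a),\quad a\le\psi(b)
\quad\Longrightarrow\quad\iv ab\in\cS .
\end{equation}
Also, for $1\le x\le X$ and $J\in\cS$,
\begin{equation}\label{eq:lopsided}
J\text{ violates (B1)},\quad b_J\le\min\{Q^2x,X\}
\quad\Longrightarrow\quad a_J\ge Q^2x\ \text{ and }\ b_J\in\cB .
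\end{equation}
This is because $a_J>\mu\sqrt x-Q^2x\ge\mu\sqrt x/Q\ge\max\{Q^2x,\psi(b_J)\}$.

\begin{lemma}\label{lem:start}
Each of $\cA$ and $\cB$ has an element that is at most $Q$.
\end{lemma}

\begin{proof}
Choose a regular $d\le(r+1)m+1\le Q$. It suffices to find $J\in\cS$ with $b_J\le d$
and $|J|>\mu/Q$. Indeed, $\mu\ge Q^{11}$ by Lemma~\ref{lem:lambda}, so such a $J$ has
$a_J\ge\mu/(2Q)\ge\psi(b_J)$.

Suppose there is none. If no member of $\cS$ crosses, then all members satisfy (B1)
with $x=1$. Lemma~\ref{lem:cost}(a) gives $D_0\le Q(1+\mu)$, which is false. So $I_d$
exists. Take signs for which its bias is positive, and work on $E_0$. Every
noncrossing $J$ is local and has $2\lambda/|J|\ge2Q$. With~\eqref{eq:huge}, this gives
$U\ge2Q-C\sqrt m$. Every member $I\subsetneq I_d$ of $\cS$ is noncrossing and has
$C_{I,I_d}\ge0$. Using $I_d$ as the outer interval gives $L\ge-C\sqrt m$. Thus
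$\hat\theta\ge Q/2$ on $E_0$, and $\cE^+(d)\ge Q^2/16>R$. This
contradicts~\eqref{eq:budget}. The proof for $\cA$ is the mirror image.
\end{proof}

\begin{lemma}\label{lem:next}
Let $b_0\in\cB$ and $a\in\cA$ satisfy $b_0\le a\le X/Q$ and
$\cA\cap(b_0,a)=\emptyset$. Then $\cB\cap(a,Qa)\ne\emptyset$.
\end{lemma}

\begin{proof}
Suppose not. Let $D$ be the least integer $b\ge Qa$ with $\iv ab\in\cS$. It exists
because $\psi(a)\ge Qa$. Put $K=\iv aD$, and use the scales $b_0,a$ and $x=a$. We
claim that any $J\in\cS_D$ violating (B1) satisfies (B2).

If $a_J\ge a$, then $J\cap K=\iv a{b_J}\in\cS$, so $b_J<Qa$ by the minimality of $D$.
By~\eqref{eq:lopsided}, $b_J\in\cB$, and therefore $b_J\le a$. So $J\cap K$ is marked
and shares its right endpoint with $J$.

If $a_J<a$, the mirror image of~\eqref{eq:lopsided} gives $a_J\in\cA$ and
$b_J\ge b_0$. Hence $a_J\le b_0$. Intersecting $J$ with an interval that witnesses
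$b_0\in\cB$ gives $\iv{a_J}{b_0}$. This interval is marked and shares its left
endpoint with $J$. The claim is proved.

If $D\le D_0$, Lemma~\ref{lem:cost}(b) gives $R\ge cD/a\ge cQ$, which is false for
large $C_0$. If $D>D_0$, Lemma~\ref{lem:cost}(a) applied with $D_0$ gives
$D_0\le2Q\mu\sqrt X\le2N/Q^2$, which is also false.
\end{proof}

By symmetry assume $t_0:=\min\cB\le t_1:=\min\cA$. For $j\ge1$, let $t_{j+1}$ be the
least element exceeding $t_j$ of $\cB$ if $j$ is odd, and of $\cA$ if $j$ is even.
Stop at the first term above $X/Q$. By Lemmas~\ref{lem:start} and~\ref{lem:next} and
their mirror images, this sequence is well defined, and
\[
t_1\le Q,\qquad t_j<t_{j+1}<Qt_j\quad(j\ge1).
\]

\subsection{Summing the costs}

For $j\ge1$ put $e_j=\sum_{t_j\le d<t_{j+1}}(\cE^+(d)+\cE^-(d))$. Then
$\sum_je_j\le R$. We write the arguments below for odd $j$; for even $j$, exchange
left and right. By~\eqref{eq:product}, $K_j=\iv{t_j}{t_{j+1}}$ belongs to $\cS$.

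First,
\begin{equation}\label{eq:single}
t_{j+1}\ge\Gamma t_j\quad\Longrightarrow\quad e_j\ge c\,t_{j+1}/t_j .
\end{equation}
To prove this, use the scale $x=t_j$. If $b_J<t_{j+1}$ and $J$ violates (B1),
then~\eqref{eq:lopsided} gives $a_J\ge t_j$ and $b_J\in\cB$, so that $b_J\le t_j$.
Thus $J\cap K_j$ shows that (B2) holds. Now apply Lemma~\ref{lem:cost}(b) to $K_j$.

\medskip\noindent\emph{Proof of~\eqref{eq:goal1}.}
Suppose $j\ge1$ and $t_j\le X/Q^3$. Let $l>j$ be the first index of the opposite
parity with $t_l\ge\Gamma t_j$. It exists because the last two terms exceed $X/Q^2$.
We claim that
\begin{equation}\label{eq:logcost}
e_j+\dots+e_{l-1}\ge c\log(t_l/t_j).
\end{equation}
If $t_l\le\Gamma^3t_j$, then $K=\iv{t_j}{t_l}\in\cS$ by~\eqref{eq:product}. Use the
scale $x=t_j$. By~\eqref{eq:lopsided}, a $J$ with $b_J<t_l$ that violates (B1)
contains the marked interval $J\cap K=\iv{t_j}{b_J}$, so it satisfies (B2).
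Lemma~\ref{lem:cost}(b) gives~\eqref{eq:logcost}.

If $t_l>\Gamma^3t_j$, let $\varrho$ be the largest ratio of consecutive terms between
$t_j$ and $t_l$. The minimality of $l$ gives $t_l/t_j\le\Gamma\varrho^2$. Hence
$\varrho>\Gamma$ and $t_l/t_j\le\varrho^3$, and~\eqref{eq:logcost} follows
from~\eqref{eq:single}.

Start at $j=1$ and apply~\eqref{eq:logcost} repeatedly. This gives
$R\ge c\log(X/Q^4)\ge c(\log N-17\log Q)$, as required.\qed

\medskip
The constant in the exponent needs one refinement of~\eqref{eq:single}. For odd
$j\ge3$, let $q_j=|\cB\cap[t_{j-1},t_{j+1})|\ge1$. Then
\begin{equation}\label{eq:double}
q_j=1,\quad t_{j+1}\ge\Gamma t_j\quad\Longrightarrow\quad e_j\ge c\,t_{j+1}/t_{j-1}.
\end{equation}
Here we use the scales $t_{j-2},t_{j-1}$ and $x=t_{j-1}$. Suppose $b_J<t_{j+1}$ and
$J$ violates (B1). Since $t_{j+1}<Q^2x$, we may apply~\eqref{eq:lopsided}. It gives
$b_J\in\cB$, so either $b_J\le t_{j-2}$ or $b_J=t_{j-1}$. In both cases
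$J\cap K_{j-2}=\iv{t_{j-2}}{b_J}$ is marked, and (B2) holds.
Lemma~\ref{lem:cost}(b), applied to $K_j$, proves~\eqref{eq:double}.

By~\eqref{eq:single}, every step satisfies $t_{j+1}/t_j\le C(1+e_j)$. Consequently,
\[
t_{j+1}/t_{j-1}\le\bigl(C_1(1+e_{j-1}+e_j)\bigr)^{\min\{q_j,2\}} .
\]
For $q_j\ge2$, multiply the bounds for the two steps. For $q_j=1$,
use~\eqref{eq:double} if $t_{j+1}\ge\Gamma t_j$, and the bound for the first step
otherwise. Since $\log(C_1(1+u))\le\tau+u/\kappa$ for $u\ge0$, we obtain
\begin{equation}\label{eq:block}
\log(t_{j+1}/t_{j-1})\le q_j\tau+2(e_{j-1}+e_j)/\kappa .
\end{equation}

\subsection{Counting the intersections}

It remains to prove~\eqref{eq:goal2}. Put $\Lambda=\log N$ and
$\Delta=22\log Q+2\sqrt m$. The blocks $[t_{j-1},t_{j+1})$ with odd $j\ge3$ are
disjoint and cover $[Q^3,N/Q^{15}]$. Each has logarithmic length at most $2\log Q$.
The last terms in~\eqref{eq:block} sum to at most $2R/\kappa\le2\sqrt m$.

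Given a real interval $V\subseteq[0,\Lambda]$ of length $|V|$, sum~\eqref{eq:block}
over the blocks whose logarithms lie in $V$. This gives
\begin{equation}\label{eq:density}
\#\{b\in\cB:\log b\in V\}\ge(|V|-\Delta)/\tau .
\end{equation}
Even indices give the same bound for $\cA$.

Let $a\in\cA$ and $u=\log a$. By Lemma~\ref{lem:lambda} and~\eqref{eq:product}, the
family $\cS$ contains $\iv ab$ for every $b\in\cB$ with
\[
(2u-\Lambda)_++\Delta\ \le\ \log b\ \le\ (\Lambda+u)/2-\Delta .
\]
Put $f(u)=(\Lambda+u)/2-(2u-\Lambda)_+$. On $[0,\Lambda]$ this function is concave,
takes values in $[0,\Lambda]$, and has integral $\Lambda^2/2$. By~\eqref{eq:density},
\[
m\ge\frac1\tau\sum_{a\in\cA}\bigl(f(\log a)-3\Delta\bigr)_+
=\frac1\tau\int_0^\Lambda\#\{a\in\cA:f(\log a)>t+3\Delta\}\,dt .
\]
The superlevel sets of $f$ are intervals. Applying~\eqref{eq:density} for $\cA$ to
them gives
\[
m\tau^2\ge\int_0^\Lambda(f(u)-3\Delta)_+\,du-\Lambda\Delta
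\ge\frac{\Lambda(\Lambda-8\Delta)}2 .
\]
Hence $\Lambda\le\sqrt{2m}\,\tau+8\Delta$. This is~\eqref{eq:goal2}, and the proof of
Theorem~\ref{thm:main}(a) is complete.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proposition}\label{prop:pointwise}
Suppose that $\lambda_i=\lambda>0$ and that $\theta^*$ is a polynomial of degree at
most $r$ on some $J\in\cI_i$. Then every selection satisfies
\[
\E(\hat\theta_i-\theta_i^*)^2\le
C\Bigl(\frac1{\min\{a_J,b_J\}}+\frac{\lambda^2}{|J|^2}+\frac1{\lambda^2}\Bigr).
\]
\end{proposition}

\begin{proof}
Put $\ell=\min\{a_J,b_J\}$. Every inner interval $I\subseteq J$ has
$F_I=\theta_i^*+Z_I$. If $I$ shares no endpoint with $J$, then $C_{I,J}=1$. Otherwise
$|I|\ge\ell$, and $C_{I,J}\ge0$ unless $I=J$. Using $J$ as the outer interval in both
$L_i$ and $U_i$, we get
\[
|\hat\theta_i-\theta_i^*|\le\frac{W(\ell)}{\sqrt\ell}+\frac{2\lambda}{|J|}
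+\max_{I\ni i}\Bigl(|Z_I|-\frac{2\lambda}{|I|}\Bigr)_+ .
\]
Lemma~\ref{lem:noise} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P$ be the piece of $\theta^*$ containing $i$, and let $d_i$ be its shorter arm.
Its longer arm is at least $N/4\ge x_s$. Let $q\le s$ be largest with $x_q\le d_i$,
and put $p=\lceil(q+s)/2\rceil$. One of $\iv{x_p}{x_q}$ and $\iv{x_q}{x_p}$ lies in
$P$, and it belongs to $\cI_i^{(s)}$. Its arms are at least $\rho^q$, and its squared
length is at least $\rho^qN/8$. With $\lambda=\sqrt N$,
Proposition~\ref{prop:pointwise} bounds the risk at $i$ by $C(\rho^{-q}+1/N)$.

Each value $q<s$ occurs for at most $2k\rho^{q+1}$ locations, and $\rho^{-s}=8/N$. The
total risk is therefore at most $C(ks\rho+n/N)\le CksN^{1/s}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dyadic}}\label{app:dyadic}

In the DSMTF family, a member $K\subseteq[2:n-1]$ has $C_{K,K}=-1$, and $C_{I,K}=1$
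for all smaller members $I$. We first bound the error on flat stretches, and then near
jumps.

\begin{lemma}\label{lem:flat}
Suppose that all integers within distance $1+\lambda^2$ of $i$ lie in $[2:n-1]$ and
that $\theta^*$ is constant on them. Then
$\E(\hat\theta_i^{(\lambda)}-\theta_i^*)^2\ge c/(1+\lambda^2)$.
\end{lemma}

\begin{proof}
Let $K$ be the largest member of the family with $|K|\le\max\{1,\eta^2\lambda^2\}$.
Then $|K|\asymp1+\lambda^2$. The symmetric event $\{W(|K|)\le M\}$ has probability at
least $1/2$. On it, $|Z_I|\le\lambda/|I|$ for all members $I\subsetneq K$, and
$Z_K-2\lambda/|K|\ge-C/\sqrt{|K|}$. Shift the noise by $(C+1)|K|^{-1/2}\mathbf 1_K$, a
vector of norm $C+1$. This raises every fit inside $K$ by $(C+1)|K|^{-1/2}$.
By~\eqref{eq:shift}, $L_i-\theta_i^*\ge|K|^{-1/2}$ with probability at least $c$.
\end{proof}

\begin{lemma}\label{lem:jump}
There are a constant $C_2$ and a power of two $\ell_0$, depending only on $r$, with
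the following property. Let $\lambda>0$ and let $\ell\ge\ell_0$ be a power of two.
Suppose that on $[t-2\ell:t+2\ell]\subseteq[2:n-1]$ the signal is constant except for
a jump $H$ between $t$ and $t+1$, where $|H|\ge C_2\lambda/\ell$. Then, with
probability at least $1-C\ell/\lambda^2$,
\[
\sum_{t-\ell<i\le t}(\hat\theta_i^{(\lambda)}-\theta_i^*)^2\ge\frac{\lambda^2}{36\ell}.
\]
\end{lemma}

\begin{proof}
For $\ell/2<d\le\ell$, put $i=t+1-d$ and $K=[i-\ell:i+\ell]$. This is the smallest
member of the family at $i$ that straddles the jump. Its bias is $HT(d)$, where
$T=T_K$ does not depend on $i$. By Lemma~\ref{lem:weights}(d), $T$ is a polynomial of
degree at most $r+1$ on $[-\ell:\ell+1]$, with $T(-\ell)=1$.

For a small $c_0>0$, we have $|T(d)|\ge c_0$ for at least $\ell/4$ of these values of
$d$. Otherwise we could choose $r+2$ values with $|T(d)|<c_0$, spaced at least
$\lfloor\ell/(4r+8)\rfloor$ apart. Lagrange interpolation would then give
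$1=T(-\ell)\le Cc_0$.

By~\eqref{eq:abel} and Doob's inequality, with probability at least
$1-C\ell/\lambda^2$ we have $|Z_I|\le\lambda/|I|$ simultaneously for all these
locations and all members $I\subseteq K$. If $HT(d)\ge c_0|H|$, use $K$ as the outer
interval. For $C_2\ge2/c_0$ this gives
\[
L_i-\theta_i^*\ge\min\Bigl\{c_0|H|-\frac{3\lambda}{|K|},\ \frac\lambda{|K|}\Bigr\}
\ge\frac\lambda{3\ell}.
\]
If $HT(d)\le-c_0|H|$, the same argument gives $U_i-\theta_i^*\le-\lambda/(3\ell)$.
Summing the squares proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
(a) If $\lambda\le N^{1/4}$, Lemma~\ref{lem:flat} at the zero signal gives
$\cR\ge cN^{-1/2}$. If $\lambda>N^{1/4}$, take the step signal with jumps of height
$C_2\lambda$ at $\lfloor pN\rfloor$, $1\le p<k$. Lemma~\ref{lem:jump} with
$\ell=\ell_0$ gives $\cR\ge ck\lambda^2/n\ge cN^{-1/2}$.

For the upper bound, let $d_i$ be as in Appendix~\ref{app:upper}. The piece containing
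$i$ contains a member of the family with both arms at least $d_i/2$. We have
$\sum_id_i^{-2}\le Ck$, and $\sum_id_i^{-1}\le Ck\log N$ by concavity of the
logarithm. Proposition~\ref{prop:pointwise} therefore gives
\[
\cR(\hat\theta^{(\lambda)})\le C\Bigl(\frac{\log N+\lambda^2}N+\frac1{\lambda^2}\Bigr).
\]
Now take $\lambda=N^{1/4}$.

(b) If $\lambda\le n^{1/3}$, Lemma~\ref{lem:flat} applies to at least half of the
locations, which gives the bound $cn^{-2/3}$. If $n^{1/3}\le\lambda\le cn$, apply
Lemma~\ref{lem:jump} with $H=1$ and $\ell$ the power of two in
$[C_2\lambda,2C_2\lambda)$. The total squared error is at least $c\lambda$ with
probability at least $1-C/\lambda$. Both claims follow.
\end{proof}

\begin{thebibliography}{9}

\bibitem{C}
S.~Chatterjee.
Minmax trend filtering: generalizations of total variation denoising via a pointwise
formula. arXiv:2410.03041, revised version.

\bibitem{CG}
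S.~Chatterjee and D.~Ghoshal.
Pointwise minmax representations for total variation denoising on graphs.
arXiv:2611.25287, 2026.

\bibitem{GC}
D.~Ghoshal and S.~Chatterjee.
An exact pointwise characterization for total variation denoising in quantile
regression. arXiv:2605.01237, 2026.

\bibitem{GGC}
D.~Ghoshal, S.~Goswami and S.~Chatterjee.
Limit distribution theory for univariate total variation denoising.
arXiv:2612.47023.

\bibitem{GN}
A.~Goldenshluger and A.~Nemirovski.
On spatially adaptive estimation of nonparametric regression.
\emph{Math. Methods Statist.} 6:135--170, 1997.

\bibitem{GLCS}
A.~Guntuboyina, D.~Lieu, S.~Chatterjee and B.~Sen.
Adaptive risk bounds in univariate total variation denoising and trend filtering.
\emph{Ann. Statist.} 48:205--229, 2020.

\bibitem{LMS}
O.~V. Lepski, E.~Mammen and V.~G. Spokoiny.
Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel
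estimates with variable bandwidth selectors.
\emph{Ann. Statist.} 25:929--947, 1997.

\bibitem{OvdG}
F.~Ortelli and S.~van de Geer.
Prediction bounds for higher order total variation regularized least squares.
\emph{Ann. Statist.} 49:2755--2773, 2021.

\bibitem{ZC}
T.~Zhang and S.~Chatterjee.
Element-wise estimation error of generalized fused lasso.
\emph{Bernoulli} 29:2691--2718, 2023.

\end{thebibliography}
\end{document}
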